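\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{prop}{Proposition}[section]
\newtheorem{theorem}[prop]{Theorem}
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}
\newtheorem{defi}[prop]{Definition}
\newtheorem{rem}[prop]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[Banach lattices admitting stable phase retrieval]{A characterization of the Banach lattices with infinite dimensional subspaces doing real or complex stable phase retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that a real Banach lattice has an infinite dimensional subspace doing stable phase retrieval if and only if its complexification has one doing complex stable phase retrieval. This happens exactly when the lattice contains either an infinite dimensional reflexive subspace normed by a continuous $L_1$-seminorm, or a pair of disjoint sequences, one dominated by the other, that overlap uniformly. We deduce a description of the AM-spaces with such subspaces, which answers a question of E.~Bilokopytov in the negative.
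\end{abstract}

\maketitle

\section{Introduction}

Many measuring devices record the magnitude of a signal and lose its phase. Phase retrieval asks whether the signal can still be determined, up to a unimodular constant, when it is known to lie in a given linear space. Its stable version asks for the recovery to be Lipschitz. In infinite dimensions stability is a severe restriction: no frame achieves it \cite{AG,CCD}. The first infinite dimensional subspaces of real $L_2$ with this property were found in \cite{CDFF}, and complex ones were obtained by different methods in \cite{CPT,FOPT}. This raises two basic questions. Which function spaces have room for stable phase retrieval in infinite dimensions? Does the answer depend on the field of scalars? We answer both in the setting of Banach lattices, which was proposed for these problems by Freeman, Oikhberg, Pineau and Taylor \cite{FOPT}.

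Throughout, $X$ is a real Banach lattice, $X_+$ and $X_+^*$ are the positive cones of $X$ and its dual, and $X_\C=X+iX$ is its complexification, with the usual modulus and the norm $\|z\|=\||z|\|$. We refer to \cite{AB,MN} for the general theory. Two representations, both due to Kakutani, will be needed. First, for $\nu\in X_+^*$ the seminorm $\nu(|x|)$ gives rise to a space $L_1$ and a bounded lattice homomorphism $j_\nu\colon X\to L_1$ with $\|j_\nu x\|=\nu(|x|)$. Its complexification preserves moduli. Second, the ideal generated by a non-zero $e\in X_+$ can be identified with a space $C(K)$, with $e$ corresponding to the constant $1$. Positive functionals on $X$ then restrict to Radon measures on $K$, and for a Borel function $h\colon K\to[0,\infty]$ we put
\[
\|h\|=\sup\Bigl\{\int h\,d\mu:\ \mu\in X_+^*,\ \|\mu\|\le1\Bigr\}.
\]
This agrees with the norm of $X$ on $C(K)_+$. It is monotone and countably subadditive, and $h_n\uparrow h$ implies $\|h_n\|\uparrow\|h\|$.

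A subspace $E$ of $X$ or $X_\C$ does \emph{stable phase retrieval (SPR)} if there is a constant $C$ such that
\[
\min_{|\lambda|=1}\|f-\lambda g\|\le C\,\||f|-|g|\|\qquad(f,g\in E).
\]
Here the scalars are real for $X$ and complex for $X_\C$. Subspaces need not be closed, since the inequality passes to the closure. A real-linear subspace $E$ of $X_\C$, with unit sphere $S_E$, has \emph{no almost disjoint pairs} if $\inf\{\||f|\wedge|g|\|:f,g\in S_E\}>0$. For subspaces of $X$ this is equivalent to SPR \cite{FOPT}. For complex subspaces it is strictly weaker, and Cam\'u\~nez, Garc\'ia-S\'anchez and de Hevia \cite{CGH} identified the full obstruction: uniformly separated, almost perpendicular pairs.

Our main result, Theorem \ref{thm:main}, shows that this additional obstruction never affects existence. If $X_\C$ has an infinite dimensional subspace with no almost disjoint pairs, then both $X$ and $X_\C$ have infinite dimensional SPR subspaces. Moreover, this happens if and only if $X$ contains one of two structures: an infinite dimensional reflexive subspace on which some $j_\nu$ is an isomorphism, or a pair of disjoint sequences that we call a \emph{grid}. Nothing is assumed about $X$. The new subspaces are not in general taken inside the given one, and we do not compare their SPR constants with the constant of the given one. The next section reviews the known cases, proves the theorem, and ends with an application to AM-spaces and two examples.

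\section{Existence of stable phase retrieval subspaces in Banach lattices}

The existence problem has been understood for two classes of lattices. Call a closed subspace \emph{dispersed} if it contains no normalized sequence $(x_n)$ with $\|x_n-d_n\|\to0$ for some disjoint sequence $(d_n)$. In a real order continuous lattice, every infinite dimensional dispersed subspace contains an infinite dimensional SPR subspace \cite[Theorem 5.1]{FOPT}. At the other extreme, $C(K)$ has an infinite dimensional SPR subspace if and only if the set $K'$ of non-isolated points is infinite. This is \cite[Theorem 6.1]{FOPT} for real scalars, and it was proved for complex scalars by Garc\'ia-S\'anchez, de Hevia and Taylor \cite[Theorem 1.3]{GHT} using the criterion of \cite{CGH}; see also \cite{GH}. Bilokopytov asked whether the first result holds without order continuity \cite[Question 3.5(i)]{Bil}. He also asked whether the second extends to AM-spaces, in the sense that an AM-space without infinite dimensional SPR subspaces must have an order continuous part of finite codimension \cite[Question 5.4]{Bil}.

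We start from the characterizations of SPR for an individual subspace. The expression $|\Re(u\overline v)|^{1/2}$ is defined by functional calculus, so it is computed pointwise in the representations above.

\begin{theorem}[{\cite[Theorem 3.4]{FOPT}, \cite[Theorems 2.3 and 2.7, Proposition 2.5]{CGH}}]\label{thm:known}
\leavevmode
\begin{enumerate}
\item A real or complex subspace doing SPR has no almost disjoint pairs.
\item If $E\subseteq X$ fails SPR, then for every $\eps>0$ there are $u,v\in S_E$ with $\||uv|^{1/2}\|<\eps$.
\item If $E\subseteq X_\C$ fails SPR, then for every $\eps>0$ there are $u,v\in S_E$ with $\||\Re(u\overline v)|^{1/2}\|<\eps$ and $\min_{|\lambda|=1}\|u-\lambda v\|\ge\frac15$.
\end{enumerate}
\end{theorem}

In (2) we have $\|u\pm v\|\ge1-\eps$, so the separation in (3) holds there too when $\eps$ is small. For $|\beta|\le1$ it gives $\|u+\beta v\|\ge\max\{1-|\beta|,\frac15-(1-|\beta|)\}\ge\frac1{10}$. Thus, over either field, a subspace failing SPR contains for every $\eps>0$ unit vectors $u,v$ such that
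\begin{equation}\label{eq:perp}
\||\Re(u\overline v)|^{1/2}\|<\eps,\qquad \|\alpha u+\beta v\|\ge\tfrac1{10}\max\{|\alpha|,|\beta|\}\quad\text{for all scalars }\alpha,\beta.
\end{equation}
Since $\bigl||u+v|-|u-v|\bigr|\le2|\Re(u\overline v)|^{1/2}$, the vectors $f=u+v$ and $g=u-v$ satisfy
\begin{equation}\label{eq:fail}
\|f\|,\|g\|\le2,\qquad \min_{|\lambda|=1}\|g-\lambda f\|\ge\tfrac1{10},\qquad \||f|-|g|\|<2\eps.
\end{equation}

The first source of SPR subspaces is probabilistic. We say that a closed subspace $R$ of $X$ is \emph{$L_1$-normed} if there is $\nu\in X_+^*$ with $\|x\|\le\nu(|x|)$ for all $x\in R$. The real case of the next proposition follows from \cite[Theorem 5.1]{FOPT}, and the idea of using the isometric theory of $L_p$-spaces comes from \cite[Section 4.1]{FOPT}. We need two classical results. Every closed infinite dimensional subspace of a real $L_1$-space contains, for some $p\in[1,2]$, a $(1+\eps)$-isomorphic copy of $\ell_p$ for every $\eps>0$ \cite{Aldous,KM}. Also, a finite even measure $\sigma$ on the sphere of $\R^d$ is determined by the function $\xi\mapsto\int|\langle\xi,s\rangle|\,d\sigma(s)$ \cite[Section 3.5]{Schneider}.

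\begin{prop}[SPR from $L_1$-normed subspaces]\label{prop:L1}
Suppose that $X$ has an infinite dimensional reflexive $L_1$-normed subspace $R$. Then, for some $1<p\le2$, both $X$ and $X_\C$ have SPR subspaces isomorphic to $\ell_p$.
\end{prop}

\begin{proof}
The map $j=j_\nu$ is bounded, preserves moduli and is an isomorphism on $R+iR$. Hence a subspace of $R$ or $R+iR$ does SPR as soon as its image does. Choose $p$ and operators $S_k\colon\ell_p\to j(R)$ with $\|a\|\le\|S_ka\|\le(1+\frac1k)\|a\|$. Reflexivity gives $p>1$. Let $J$ be the isometry of real $\ell_p$ given by $Je_{2n-1}=e_{2n}$ and $Je_{2n}=-e_{2n-1}$. Then
\[
F_k=\{S_ka-iS_kJa:\ a\in\ell_p\}
\]
is a complex subspace of complex $L_1$, isomorphic to complex $\ell_p$, and $\|f\|\le3\|\Re f\|$ for $f\in F_k$. We show that some $F_k$ does SPR.

Otherwise, choose unit vectors $u_k,v_k\in F_k$ satisfying \eqref{eq:perp} with $\eps=1/k$, and put
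\[
h_k=(\Re u_k,\Im u_k,\Re v_k,\Im v_k).
\]
For $\xi\in\R^4$ we have $\langle\xi,h_k\rangle=\Re\bigl((\xi_1-i\xi_2)u_k+(\xi_3-i\xi_4)v_k\bigr)$, so $\|\langle\xi,h_k\rangle\|\ge|\xi|/60$. Let $\sigma_k$ be the even measure on the sphere of $\R^4$ such that $\int\varphi\,d\sigma_k=\int\varphi(h_k)$ for every continuous, even, positively homogeneous $\varphi$ on $\R^4$. Its mass is at most $2$, so along a subsequence $\sigma_k\to\sigma$ weak$^*$. It follows that
\[
N(\xi):=\int|\langle\xi,s\rangle|\,d\sigma(s)=\lim_k\|\langle\xi,h_k\rangle\|
\]
is a norm, and that $\int|s_1s_3+s_2s_4|^{1/2}\,d\sigma(s)=0$.

The functions $\xi\mapsto\exp(-\|S_k^{-1}\langle\xi,h_k\rangle\|_p^p)$ are positive definite because $p\le2$. So is their limit $\exp(-N^p)$, which is therefore the characteristic function of a random vector $Z$ in $\R^4$. As $\exp(-N^p)$ is integrable, $Z$ has a density. Each $\langle\xi,Z\rangle$ is symmetric $p$-stable with scale $N(\xi)$. Since $p>1$, we get $\mathbb E|\langle\xi,Z\rangle|=c_pN(\xi)$ with $0<c_p<\infty$. By the uniqueness theorem quoted above, $\mathbb E\varphi(Z)=c_p\int\varphi\,d\sigma$ for all $\varphi$ as before. Thus $Z_1Z_3+Z_2Z_4=0$ almost surely, which is impossible for a vector with a density.

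For real scalars, repeat the argument with $F_k=S_k(\ell_p)$, $h_k=(u_k,v_k)$ and the function $|s_1s_2|^{1/2}$ on $\R^2$.
\end{proof}

The second source is combinatorial. For finite sets of integers we write $A<B$ if $\max A<\min B$. For $a,b\in c_{00}$ we write $a<b$ if their supports are in this relation.

\begin{defi}\label{def:grid}
Let $(u_n)$ and $(v_n)$ be two sequences in $X_+$, each of them disjoint, with $u_n\ne0$ for all $n$. For $a\in c_{00}$ put
\[
Ua=\sum_n|a_n|u_n,\qquad Va=\sum_n|a_n|v_n,\qquad\|a\|_U=\|Ua\|.
\]
The two sequences form a \textbf{grid} if there is $\delta>0$ such that
\begin{enumerate}
\item[(G1)] $\|Va\|\le\|a\|_U$ for every $a$;
\item[(G2)] $\|Ua\wedge Vb\|\ge\delta$ whenever $a<b$ and $\|a\|_U=\|b\|_U=1$.
\end{enumerate}
\end{defi}

It suffices to have (G1) up to a constant, since we can divide all the $v_n$ by it. The model is given by the rows and columns of $\{(m,n):m<n\}$ with the supremum norm. In that case the vectors $u_n+v_n$ span a real SPR copy of $c_0$, as in \cite[Theorem 6.1]{FOPT}.

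For complex scalars, \cite[Lemma 2.6]{GHT} uses two points for each pair $(m,n)$, which carry $a_m+a_n$ and $a_m+ia_n$. A general grid offers no second copy of its overlaps. We will instead make the phase depend on the \emph{size} of the functions, by means of the map $t\mapsto t^{1+i\kappa}$ (used for another purpose by Kalton \cite{Kalton}). Overlaps at two suitably distant scales will then carry nearly perpendicular phases.

\begin{prop}[SPR from grids]\label{prop:grid}
If $(u_n)$, $(v_n)$ is a grid in $X$, then $X$ has an SPR subspace isomorphic to the closed span of $(u_n)$, and $X_\C$ has an SPR subspace isomorphic to the closed complex span of $(u_{2n-1}+u_{2n})$.
\end{prop}

\begin{proof}
Dividing $u_n$ and $v_n$ by $\|u_n\|$, we may assume that $\|u_n\|=1$. Note that $\delta\le1$. Represent the ideal generated by $\sum2^{-n}(u_n+v_n)$ as $C(K)$. In the real case let $\kappa=0$, $q=1$ and $D=c_{00}$. In the complex case let
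\[
\kappa=\frac1{10\log(8/\delta)},\qquad q=e^{-\pi/(2\kappa)},\qquad D=\{a\in c_{00}:\ a_{2n}=ia_{2n-1}\text{ for all }n\}.
\]
The function $t^{1+i\kappa}$, with value $0$ at $0$, is continuous on $[0,\infty)$. So we can define a linear map on $D$ by
\[
Ta=\sum_na_n\bigl(u_n^{1+i\kappa}+v_n^{1+i\kappa}\bigr).
\]
By (G1), $\|Ta\|\le2\|a\|_U$. Given $a,b\in D$, let $d=|a|-|b|$ and take $l$ beyond the supports of $a$ and $b$. On $\{v_l>0\}$ we have $|Ta|=Ua$ and $|Tb|=Ub$. Therefore $\bigl||Ta|-|Tb|\bigr|\ge Ud\wedge\|d\|_Uv_l$, and (G2) yields
\begin{equation}\label{eq:moduli}
\delta\,\||a|-|b|\|_U\le\||Ta|-|Tb|\|.
\end{equation}
Taking $b=0$ shows that $T$ is an isomorphism for $\|\cdot\|_U$. It remains to prove that $T(D)$ does SPR.

\medskip
\noindent\textbf{Claim.} \emph{For every $0<s\le1$ there is $c>0$ such that $\||Ta|-|Tb|\|\ge c$ whenever $a,b\in D$, $|a|=|b|$, $\|a\|_U\le1$ and $\min_{|\lambda|=1}\|b-\lambda a\|_U\ge s$.}
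\medskip

Assume the Claim, and suppose that $T(D)$ fails SPR. Take $f=Ta$ and $g=Tb$ as in \eqref{eq:fail}. Then $\|a\|_U\le2/\delta$, $\min_{|\lambda|=1}\|b-\lambda a\|_U\ge1/20$, and $\||a|-|b|\|_U\le2\eps/\delta$ by \eqref{eq:moduli}. Put $\tilde b_n=|a_n|b_n/|b_n|$ if $b_n\ne0$, and $\tilde b_n=a_n$ otherwise. Then $\tilde b\in D$, $|\tilde b|=|a|$ and $\|\tilde b-b\|_U\le2\eps/\delta$. For small $\eps$, the pair $\frac\delta2a$, $\frac\delta2\tilde b$ contradicts the Claim with $s=\delta/50$.

We now prove the Claim. Call $\|a\one_I\|_U$ the \emph{weight} of a set $I$. For $n$ in the support of $a$, consider the unimodular scalars
\[
\omega_n=b_n/a_n,\qquad\gamma_n=a_n/|a_n|^{1+i\kappa}.
\]
Let $\theta=s/400$. Partition the support into at most $M$ classes, with $M$ depending only on $s$, so that each class has a centre $(\omega,\gamma)$, a pair of unimodular scalars, with $|\omega_n-\omega|\le\theta$ and $|\gamma_n-\gamma|\le\theta$ on the class. Put $r=s/(16M)$, and call a class heavy if its weight is at least $4r$. The remaining classes have total weight at most $s/4$. If the first coordinates of the centres of all heavy classes were within $s/4$ of a single unimodular $\lambda$, we would have
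\[
\|b-\lambda a\|_U\le\frac s4+\theta+\frac s2<s.
\]
So there are two heavy classes for which these coordinates differ by more than $s/4$.

Let $N$ be the first integer such that one of these two classes has weight at least $2r$ in $[1,N]$. Let $A$ be the part of that class in $[1,N]$, and $B$ the part of the other class in $(N,\infty)$. Since $N$ belongs to only one of the classes, both $A$ and $B$ have weight at least $2r$. Denote the corresponding centres by $(\omega,\gamma)$ and $(\omega',\gamma')$, and the weight of $A$ by $\sigma$. Put $w=1-\overline\omega\omega'$, so that $|w|>s/4=100\theta$.

We look for a set $B'>A$ in the support of $a$, of weight $\sigma'\ge2qr$, and a unimodular $\zeta$, such that
\begin{equation}\label{eq:choice}
|\omega_n-\omega'|\le\theta,\qquad\bigl|\gamma_n\overline\gamma\,(\sigma'/\sigma)^{i\kappa}-\zeta\bigr|\le\theta+\kappa\log2\qquad(n\in B'),
\end{equation}
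and
\begin{equation}\label{eq:zeta}
|\Re(\zeta w)|\ge|w|/\sqrt2.
\end{equation}
In the real case we take $B'=B$ and $\zeta=\gamma'\gamma$. In the complex case it suffices to find two candidates $(B_1,\zeta_1)$ and $(B_2,\zeta_2)$ that meet all the requirements except possibly \eqref{eq:zeta}, with $\zeta_2=\pm i\zeta_1$. One of them then satisfies \eqref{eq:zeta}. There are two cases.
\begin{itemize}
\item Suppose that $|a_n|<2qr$ for all $n\in B$. Let $B_1=B$, with weight $\sigma_1\ge2r$, and let $\zeta_1=\gamma'\overline\gamma(\sigma_1/\sigma)^{i\kappa}$. Adding the elements of $B$ one at a time increases the weight by less than $q\sigma_1$ at each step. Hence some $B_2\subseteq B$ has weight in $[q\sigma_1,2q\sigma_1]$. It satisfies \eqref{eq:choice} with $\zeta_2=q^{i\kappa}\zeta_1=-i\zeta_1$.
\item Suppose that $|a_n|\ge2qr$ for some $n\in B$. Let $n'$ be the other element of the pair $\{2k-1,2k\}$ that contains $n$. Since $a,b\in D$, we have $|a_{n'}|=|a_n|$, $\omega_{n'}=\omega_n$ and $\gamma_{n'}=\pm i\gamma_n$. In particular $|\omega_{n'}-\omega|>\theta$, so $n'\notin A$, and hence $n'>\max A$. Take $B_1=\{n\}$, $B_2=\{n'\}$, $\zeta_1=\gamma_n\overline\gamma(|a_n|/\sigma)^{i\kappa}$ and $\zeta_2=\gamma_{n'}\overline\gamma(|a_n|/\sigma)^{i\kappa}$.
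\end{itemize}

Having fixed $B'$ and $\zeta$, put
\[
P=\frac{U(a\one_A)}{\sigma},\qquad Q=\frac{V(a\one_{B'})}{\sigma'},\qquad\Omega=\Bigl\{P>0,\ \frac\delta4\le\frac QP\le\frac4\delta\Bigr\}.
\]
Outside $\Omega$ we have $P\wedge Q\le\frac\delta4(P+Q)$. So (G1) and (G2) give $\|(P\wedge Q)\one_\Omega\|\ge\delta/2$.

Fix a point of $\Omega$. Exactly one $u_m$ and exactly one $v_n$ are non-zero there, and $m\in A$, $n\in B'$. At this point $Ta=\alpha+\beta$ and $Tb=\omega_m\alpha+\omega_n\beta$, where
\[
\alpha=\gamma_m(\sigma P)^{1+i\kappa},\qquad\beta=\gamma_n(\sigma'Q)^{1+i\kappa}.
\]
Consequently $|Ta|^2-|Tb|^2=2|\alpha||\beta|\Re(\xi w')$, with
\[
\xi=\gamma_n\overline{\gamma_m}\,(\sigma'/\sigma)^{i\kappa}(Q/P)^{i\kappa},\qquad w'=1-\overline{\omega_m}\omega_n.
\]
By \eqref{eq:choice}, $|w'-w|\le2\theta$ and $|\xi-\zeta|\le2\theta+\kappa\log(8/\delta)\le2\theta+\frac1{10}$. Thus
\[
|\Re(\xi w')|\ge\Bigl(\frac1{\sqrt2}-2\theta-\frac1{10}\Bigr)|w|-2\theta\ge\frac{|w|}2.
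\]
Dividing by $|Ta|+|Tb|\le4\max\{|\alpha|,|\beta|\}$, we obtain
\[
\bigl||Ta|-|Tb|\bigr|\ge\frac{|w|}4\min\{|\alpha|,|\beta|\}\ge\frac{sqr}8\,(P\wedge Q)\quad\text{on }\Omega.
\]
The Claim follows with $c=sqr\delta/16$.
\end{proof}

To show that there is no third source, we use a lattice version of the Cantor--Bendixson derivative. Given a lattice seminorm $\psi\le\|\cdot\|$ on $X$, define
\[
\psi'(x)=\sup\Bigl\{\limsup_n\psi(d_n):\ (d_n)\text{ is a disjoint sequence in }[0,|x|]\Bigr\}.
\]
By the Riesz decomposition property, $\psi'$ is again a lattice seminorm, and $\psi'\le\psi$. Lattice seminorms are extended to $X_\C$ through the modulus. We write
\[
\rho=\|\cdot\|'.
\]
Thus $\rho$ vanishes exactly on the order continuous part of $X$. On $C(K)$ we have $\rho(f)=\sup_{K'}|f|$.

The next lemma is a quantitative form of Grothendieck's criterion for weak compactness of sets of measures; compare \cite[Sections 2.3 and 2.5]{MN}.

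\begin{lemma}\label{lem:control}
If $x\in X_+$ and $r>\psi'(x)$, there is $\nu\in X_+^*$ such that $\psi(y)\le r+\nu(y)$ for all $y\in[0,x]$.
\end{lemma}

\begin{proof}
Suppose not. Using the Hahn--Banach theorem, choose inductively $y_n\in[0,x]$ and $\mu_n\in X_+^*$ with $\mu_n\le\psi$ and
\[
\mu_n(y_n)=\psi(y_n)>r+4^n\sum_{k<n}\mu_k(y_n).
\]
Represent the ideal generated by $x$ as $C(K)$, and let $W_n=\{y_n>2^{-n}\}$. Then $\mu_n(W_n)\ge r-2^{-n}\psi(x)$, and $\mu_k(W_n)\le2^{-n}\psi(x)$ for $k<n$. By regularity there are compact sets $F_n\subseteq W_n\setminus\bigcup_{l>n}W_l$ with $\liminf_n\mu_n(F_n)\ge r$. These sets are pairwise disjoint.

Let $\mu$ be a weak$^*$ cluster point of $(\mu_n)$ in $C(K)^*$, and fix $\eta>0$. Note that $\mu(F_n)\to0$. We can therefore choose inductively $n_1<n_2<\cdots$ and $h_j\in C(K)_+$ such that $h_j=1$ on an open set $O_j\supseteq F_{n_j}$ and
\[
\mu(h_j)<2^{-j}\eta,\qquad\mu_{n_j}(h_k)<2^{-k}\eta\quad(k<j).
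\]
Take continuous $g_j$ with $\one_{F_{n_j}}\le g_j\le\one_{O_j}$, and let $d_j=(g_j-\sum_{k<j}h_k)^+$. The function $d_j$ vanishes outside $O_j$, and also on $O_k$ for $k<j$. So $(d_j)$ is a disjoint sequence in $[0,x]$. Moreover $\psi(d_j)\ge\mu_{n_j}(d_j)\ge\mu_{n_j}(F_{n_j})-\eta$. Hence $\psi'(x)\ge r-\eta$ for every $\eta>0$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:c0}
Let $(u_m)$ be a disjoint sequence in $X_+$ with $\inf_m\rho(u_m)>0$ and $C=\sup_N\|u_1+\dots+u_N\|<\infty$. Then $(u_m)$ is equivalent to the unit vector basis of $c_0$, and it is the first sequence of a grid. In particular, $X$ contains a grid if $\rho'\ne0$.
\end{lemma}

\begin{proof}
Fix $0<r<\inf_m\rho(u_m)$. For each $m$ choose a disjoint sequence $(d_{m,n})_{n>m}$ in $[0,u_m]$ with $\|d_{m,n}\|\ge r$, and let $v_n=\sum_{m<n}d_{m,n}$. The $v_n$ are disjoint, $r\|a\|_\infty\le\|a\|_U\le C\|a\|_\infty$, and $\|Va\|\le C\|a\|_\infty$. If $a<b$ and $\|a\|_U=\|b\|_U=1$, there are $m<n$ with $|a_m|,|b_n|\ge1/C$, and then $Ua\wedge Vb\ge d_{m,n}/C$. This proves (G2), and (G1) up to a constant.

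Finally, if $\rho'(x)>0$, then $[0,|x|]$ contains a disjoint sequence with $\inf_m\rho(u_m)>0$. Its partial sums are bounded by $|x|$.
\end{proof}

We can now prove the main result. The work lies in the case $\rho'=0$, where a grid has to be extracted from the given subspace.

\begin{theorem}[Existence of real and complex SPR subspaces]\label{thm:main}
Let $X$ be a real Banach lattice. The following assertions are equivalent:
\begin{enumerate}
\item $X$ has an infinite dimensional subspace doing real SPR.
\item $X_\C$ has an infinite dimensional subspace doing complex SPR.
\item $X_\C$ has an infinite dimensional real-linear subspace with no almost disjoint pairs.
\item $X$ contains a grid or an infinite dimensional reflexive $L_1$-normed subspace.
\end{enumerate}
Moreover, the subspaces in (1) and (2) can then be chosen isomorphic to $\ell_p$ for some $1<p\le2$, or to the closed span of a disjoint sequence.
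\end{theorem}

\begin{proof}
Both $(1)\Rightarrow(3)$ and $(2)\Rightarrow(3)$ follow from Theorem \ref{thm:known}(1). Propositions \ref{prop:L1} and \ref{prop:grid} show that (4) implies (1), (2) and the last assertion.

\medskip
\noindent$(3)\Rightarrow(4)$ Let $E$ be as in (3). We may assume that it is closed. Fix $0<\eps\le1$ such that
\begin{equation}\label{eq:overlap}
\||x|\wedge|y|\|\ge\eps\min\{\|x\|,\|y\|\}\qquad(x,y\in E).
\end{equation}

\emph{Step 1: two reductions.} Suppose that $\inf_{x\in S_E}\nu(|x|\wedge w)>0$ for some $\nu\in X_+^*$ and $w\in X_+$. Then $x\mapsto(j_\nu\Re x,j_\nu\Im x)$ embeds $E$ isomorphically into the real $L_1$-space $L_1\oplus_1L_1$. The image is dispersed, because $\int|d_n|\wedge j_\nu w\to0$ for every disjoint sequence $(d_n)$ in $L_1$. Dispersed subspaces of $L_1$-spaces are reflexive \cite{KP}, so $E$ is reflexive. A sum of two strictly singular operators is strictly singular. Hence one of $j_\nu\Re$ and $j_\nu\Im$, say the first, is an isomorphism on a closed infinite dimensional subspace $E_1$ of $E$. Then $\Re E_1$ is isomorphic to $E_1$ and is $L_1$-normed by a multiple of $\nu$, so (4) holds.

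By this argument and Lemma \ref{lem:c0}, we may assume from now on that $\rho'=0$ and that
\begin{equation}\label{eq:small}
\inf_{x\in S_E}\nu(|x|\wedge w)=0\qquad\text{for all }\nu\in X_+^*,\ w\in X_+.
\end{equation}
(Condition \eqref{eq:small} refers to the unbounded absolute weak topology, which was applied to dispersed subspaces in \cite{Bil}.) If $x\in S_E$ and $r>\rho(x)$, Lemma \ref{lem:control} and \eqref{eq:overlap} provide $\nu$ with $\eps\le r+\nu(|x|\wedge|y|)$ for all $y\in S_E$. By \eqref{eq:small}, $\eps\le r$. Therefore
\begin{equation}\label{eq:rho}
\rho(x)\ge\eps\|x\|\qquad(x\in E).
\end{equation}

\emph{Step 2: a sequence in $E$.} Put
\[
\eta=\frac{\eps^3}{60},\qquad\eta_n=2^{-n}\eta,\qquad\Lambda_n=\frac{2^n}{\eta_n},\qquad\tau_n=\frac{\eta_n}{\Lambda_n},\qquad L=\frac2\eps.
\]
We choose $x_n\in S_E$ and $\nu_n\in X_+^*$ such that, with $w_n=\Lambda_n\sum_{m<n}|x_m|$ and $c_n=|x_n|\wedge w_n$,
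\begin{enumerate}
\item[(a)] $\rho(c_n)<\tau_n$;
\item[(b)] $\|y\|\le\tau_n+\nu_n(y)$ for all $y\in[0,c_n]$;
\item[(c)] $\Lambda_n\nu_k(c_n)\le2^{-n}\tau_k$ for all $k<n$.
\end{enumerate}
Suppose that the choices have been made for the indices below $n$. Since $\rho'(w_n)=0$, Lemma \ref{lem:control} applied to $\rho$ gives $\varphi\in X_+^*$ with $\rho\le\tau_n/2+\varphi$ on $[0,w_n]$. Applying \eqref{eq:small} to $\varphi+\sum_{k<n}\nu_k$ and $w_n$, we find $x_n$ satisfying (a) and (c). Then (a) and Lemma \ref{lem:control}, applied to the norm, give $\nu_n$ as in (b).

Represent the ideal generated by $e=\sum2^{-n}|x_n|$ as $C(K)$. The constant function $1$ has norm at most one, and $|x_n|\le2^n$ pointwise. Define
\[
H_n=\{|x_n|>\eta_n\},\qquad G_k=\bigcup_{n>k}H_n,\qquad h=\sum_k\Lambda_kc_k\one_{G_k}.
\]
For $N>k$, consider $y=c_k\wedge\sum_{n=k+1}^N\Lambda_n|x_n|$. On $H_n$ we have $\Lambda_n|x_n|>2^n$, so $y=c_k$ on $H_{k+1}\cup\dots\cup H_N$. Also $y\le\sum_{n=k+1}^N\Lambda_nc_n$, because $c_k\le w_n$ for $n>k$. By (b) and (c), $\|y\|\le2\tau_k$. Letting $N\to\infty$ gives $\|c_k\one_{G_k}\|\le2\tau_k$, and hence
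\begin{equation}\label{eq:h}
\|h\|\le2\eta.
\end{equation}

\emph{Step 3: the two disjoint sequences.} We apply a standard disjointification (compare \cite[Lemma 4.35]{AB}) twice, first to the $|x_n|$ and then to the parts $c_n$ that it removes:
\[
u_n=(|x_n|-c_n-\eta_n)^+,\qquad v_n=\Bigl(c_n-2\eta_n-\Lambda_n\sum_{k<n}(c_k-\eta_k)^+\Bigr)^+.
\]
Both lie in $[0,|x_n|]$. If $m<n$, then $w_n>\Lambda_n\eta_m\ge2^n$ on $H_m$, so $c_n=|x_n|$ there. Thus
\begin{equation}\label{eq:vanish}
u_n=0\text{ on }H_m\qquad(m<n).
\end{equation}
As $u_m$ vanishes outside $H_m$, the sequence $(u_n)$ is disjoint. Likewise, at a point where $v_k>0$ we have $\Lambda_n(c_k-\eta_k)>2^n\ge c_n$ for all $n>k$. So $(v_n)$ is disjoint.

We have $0\le|x_n|-u_n\le c_n+\eta_n$, and so $\rho(|x_n|-u_n)\le2\eta_n$ by (a). Together with \eqref{eq:rho}, this gives $\|u_n\|\ge\rho(u_n)\ge\eps/2$. Hence $\|a\|_\infty\le L\|a\|_U$ for all $a\in c_{00}$.

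\emph{Step 4: condition (G1).} For real $a\in c_{00}$, let $x(a)=\sum a_nx_n\in E$. At most one $u_n$ is non-zero at each point, so $\bigl||x(a)|-Ua\bigr|\le\sum|a_n|(|x_n|-u_n)$. Therefore
\begin{equation}\label{eq:compare}
|\rho(x(a))-\rho(Ua)|\le2\eta L\|a\|_U.
\end{equation}
By disjointness, $Ua$ and $Va$ are bounded by $\max_n|a_nx_n|$. This maximum is in turn bounded by the average of $|\sum\pm a_nx_n|$ over all choices of signs. Applying \eqref{eq:rho} and \eqref{eq:compare} to each of these sums, we get
\[
\eps\max\{\|Ua\|,\|Va\|\}\le\rho(Ua)+2\eta L\|a\|_U\le\|x(a)\|+4\eta L\|a\|_U.
\]
Since $4\eta L\le\eps/2$, it follows that
\begin{equation}\label{eq:G1}
\|Va\|\le L\|a\|_U\qquad\text{and}\qquad\|x(a)\|\ge\frac\eps2\|a\|_U.
\end{equation}

\emph{Step 5: condition (G2).} Let $a<b$ be non-negative with $\|a\|_U=\|b\|_U=1$. Their entries are at most $L$. We claim that
\begin{equation}\label{eq:pointwise}
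|x(a)|\wedge|x(b)|\le Ua\wedge Vb+L(3\eta+2h)\quad\text{on }K.
\end{equation}
Let $N$ be the largest element of the support of $a$, and evaluate all functions at a fixed $t\in K$. If $t\notin G_N$, then $|x(b)|\le L\eta$ and we are done. If $t\in G_N$, then $t\in G_m$ for all $m\le N$, so
\[
|x(a)|\le Ua+L\sum_{m\le N}(c_m+\eta_m)\le Ua+L(h+\eta).
\]
This proves \eqref{eq:pointwise} when $Ua\le Lh$. Otherwise $u_m>h$ for some $m\le N$, and $u_n=0$ for $n\ne m$.

In this last case, $c_n\le v_n+2\eta_n$ for every $n$. Indeed, if this failed for some $n$, then $c_n>2\eta_n$, and by the definition of $v_n$ we would have $c_k>\eta_k$ for some $k<n$. The first inequality gives $t\in H_n\subseteq G_k$, so $h\ge\Lambda_kc_k>2^k$. The second gives $t\in H_k$, so $m\le k$ by \eqref{eq:vanish}. Then $u_m\le2^k<h$, a contradiction. Consequently
\[
|x(b)|\le\sum_{n>N}b_n(c_n+\eta_n)\le Vb+3L\eta,
\]
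which together with the bound for $|x(a)|$ proves \eqref{eq:pointwise}.

Taking norms in \eqref{eq:pointwise} and using \eqref{eq:overlap}, \eqref{eq:h} and \eqref{eq:G1}, we conclude that
\[
\|Ua\wedge Vb\|\ge\frac{\eps^2}2-7L\eta\ge\frac{\eps^2}4.
\]
Thus $(u_n)$ and $(v_n/L)$ form a grid.
\end{proof}

In a grid with $\|u_m\|=1$ for all $m$, the sequence $(u_m\wedge v_n)_{n>m}$ shows that
\begin{equation}\label{eq:gridrho}
\rho(u_m)\ge\delta\qquad\text{for all }m.
\end{equation}
So order continuous lattices contain no grids, and in $L_1[0,1]$ only the second alternative in (4) occurs. For AM-spaces, that is, closed sublattices of $C(K)$-spaces, the situation is the opposite.

\begin{cor}[AM-spaces]\label{cor:AM}
Let $X$ be an AM-space. The following are equivalent:
\begin{enumerate}
\item $X$ or $X_\C$ has an infinite dimensional SPR subspace.
\item There is a bounded disjoint sequence $(u_m)$ in $X_+$ with $\inf_m\rho(u_m)>0$.
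\item Both $X$ and $X_\C$ have SPR subspaces isomorphic to $c_0$.
\end{enumerate}
\end{cor}

\begin{proof}
$(1)\Rightarrow(2)$ An infinite dimensional reflexive subspace contains a normalized weakly null sequence $(x_n)$. In a sublattice of $C(K)$, dominated convergence gives $\nu(|x_n|)\to0$ for every $\nu\in X_+^*$. So such a subspace is never $L_1$-normed. By Theorem \ref{thm:main}, $X$ contains a grid, and \eqref{eq:gridrho} applies.

\noindent$(2)\Rightarrow(3)$ In an AM-space the partial sums of a bounded disjoint sequence are bounded. Apply Lemma \ref{lem:c0} and Proposition \ref{prop:grid}.

\noindent$(3)\Rightarrow(1)$ is clear.
\end{proof}

For $X=C(K)$, condition (2) says that $K'$ is infinite. We thus recover the existence statements of \cite[Theorem 6.1]{FOPT} and \cite[Theorem 1.3]{GHT}, although not their isometric parts.

The first of our two examples gives a negative answer to \cite[Question 5.4]{Bil}. It also shows that \cite[Theorem 5.1]{FOPT} fails without order continuity, which settles the first of the two statements in \cite[Question 3.5(i)]{Bil}.

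\begin{rem}
Almost disjoint pairs cannot be replaced by almost disjoint sequences in Theorem \ref{thm:main}(3). There is a separable AM-space $X$ that contains a dispersed isometric copy of $c_0$ and whose order continuous part has infinite codimension, but such that neither $X$ nor $X_\C$ has an infinite dimensional SPR subspace.
\end{rem}

\begin{proof}
For $m\ge1$, let $X_m$ be the space of convergent sequences with the norm $\max\{|\lim f|,2^{-m}\|f\|_\infty\}$. Let $X$ be the $c_0$-sum of the $X_m$, and call the components $f_m$ of $f\in X$ its rows. In a disjoint sequence, at most one term has a non-zero limit in a given row, and at most one term is non-zero at a given coordinate. It follows that
\[
\rho(f)=\sup_m2^{-m}|\lim f_m|,
\]
and that $\rho(u_n)\to0$ for every bounded disjoint sequence $(u_n)$. The kernel of $\rho$ has infinite codimension, and Corollary \ref{cor:AM} rules out infinite dimensional SPR subspaces.

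Define an isometry $S\colon c_0\to X$ by $(Sa)_m=(a_m+a_n)_{n\ge1}$. Suppose that $\|a^k\|_\infty=1$ and $\|Sa^k-d^k\|\to0$, with $(d^k)$ disjoint. Some $d^k$ has a non-zero limit in some row $m$, so it vanishes at only finitely many coordinates of that row. By disjointness, the $m$-th row of $d^k$ is zero for all large $k$. Hence $\sup_n|a^k_m+a^k_n|\to0$. Since $a^k\in c_0$, this forces $a^k_m\to0$ and then $\|a^k\|_\infty\to0$, a contradiction. So $S(c_0)$ is dispersed.
\end{proof}

\begin{rem}
The grids in Theorem \ref{thm:main} cannot be limited to those of Lemma \ref{lem:c0}. For every $1\le p<\infty$ there is a Banach lattice $X$ containing a grid, such that every infinite dimensional SPR subspace of $X$ or $X_\C$ embeds isomorphically into $\ell_p$. Since the spaces $\ell_p$ are totally incomparable, no countable family of infinite dimensional Banach spaces can play for general lattices the role that $c_0$ plays in Corollary \ref{cor:AM}.
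\end{rem}

\begin{proof}
Let $\Gamma$ be the set of integer triples $(m,n,k)$ with $1\le m<n$ and $|k|\le n+1$. For $f\colon\Gamma\to\R$ put
\[
\|f\|=\inf\bigl\{\|c\|_p:\ c\ge0,\ |f(m,n,k)|\le c_m+2^kc_n\text{ on }\Gamma\bigr\}.
\]
This expression is monotone and countably subadditive, and point evaluations are continuous for it. So the functions of finite norm form a Banach lattice. Let $u_m$ be the indicator function of the triples with first entry $m$. Let $v_n$ take the value $2^k$ at the triples $(m,n,k)$ with second entry $n$, and vanish elsewhere. Let $X$ be the closed span of the $u_m$ and the finitely supported functions. It is a sublattice, and it contains the $v_n$.

The formula $(Rf)_m=\lim_nf(m,n,0)$ defines a contraction $R\colon X\to\ell_p$. Taking $c=|a|$ in the definition of the norm, we obtain $\|Va\|\le\|a\|_p=\|Ua\|$. To check (G2), let $a<b$ be non-negative unit vectors of $\ell_p$. Suppose that some $c$ with $\|c\|_p<1/6$ is admissible for $Ua\wedge Vb$. There is $m$ with $a_m>\max\{3c_m,2^{-m-1}\}$, since otherwise $\|a\|_p<1$. Similarly there is $n$ with $b_n>\max\{3c_n,2^{-n-1}\}$, and $m<n$. The integer $k$ with $a_m\le2^kb_n<2a_m$ satisfies $|k|\le n+1$. Evaluating at $(m,n,k)$ gives
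\[
a_m\le c_m+2^kc_n<\frac{a_m}3+\frac{2a_m}3,
\]
which is absurd. So we have a grid with $\delta=1/6$.

Now let $E$ be an infinite dimensional SPR subspace of $X$ or $X_\C$. It satisfies \eqref{eq:overlap} for some $\eps>0$. Fix $x\in S_E$ and $\eta>0$. The vector $x-\sum_m(Rx)_mu_m$ is a limit of finitely supported functions, so there is a finitely supported $z$ with $\|x-z\|\le\|Rx\|_p+\eta$. Choose $y\in S_E$ vanishing on the support of $z$. Then $|x|\wedge|y|\le|x-z|$, and therefore $\eps\le\|Rx\|_p+\eta$. Hence $R$ is an isomorphism on $E$.
\end{proof}

\end{document}
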